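# A note on a Poisson sampling proof of the posterior limit for species variety

Claude

*Autonomous unpublished manuscript*

**Abstract:** For Gibbs-type priors of index $\alpha\in(0,1)$ in the Poisson-Gamma class, Favaro and James (2015) determined the almost sure growth of the number of new species in a large additional sample, and of the number of species with any given frequency. They also represented the posterior law of the limit as a scale mixture. We give a short, self-contained proof of their theorem. The sample is generated by independent Poisson clocks, and the mean of one family of Poisson counts yields both the almost sure limits and their posterior Laplace transform. The proof uses only textbook properties of Poisson processes and Laplace transforms, and it assumes no limit theorem for random partitions or occupancy schemes. It also covers the two parameter Poisson-Dirichlet prior for all $\alpha\in(0,1)$ and $\theta>-\alpha$.

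**MSC 2020 subject classifications:** Primary 62F15, 60G57; secondary 60G55.

**Keywords and phrases:** $\alpha$-diversity, Bayesian nonparametric inference, Gibbs-type priors, Poisson-Gamma class, Poisson sampling, species sampling asymptotics.

## 1. Introduction

A basic question in species sampling is how much variety would be revealed if an experiment were continued. The Bayesian nonparametric approach of Lijoi et al. [15] describes the population by a random probability measure $\tilde Q=\sum_{i\ge1}q_i\delta_{X_i^*}$. The proportions $q_i$ sum to one, and the labels $X_i^*$ are independent draws from a nonatomic law, independent of the proportions. The observations satisfy

$$
X_j\,|\,\tilde Q\ \overset{\text{iid}}{\sim}\ \tilde Q,\qquad j\ge1. \tag{1}
$$

Having seen $\mathbf X_n=(X_1,\dots,X_n)$, one wishes to predict two quantities. The first is the number $K_{n,m}$ of species that occur among $X_{n+1},\dots,X_{n+m}$ but not in $\mathbf X_n$. The second is the number $M_{n,m}(l)$ of species that occur exactly $l$ times in $\mathbf X_{n+m}$. Under the Gibbs-type priors of Gnedin and Pitman [8], the exact posterior laws are hard to evaluate for large $m$, which motivates the study of their limits.

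The limit of $m^{-\alpha}K_{n,m}$ was found by Favaro et al. [4] for the two parameter Poisson-Dirichlet (PD) prior, and by Favaro et al. [5] for the normalized generalized Gamma (GG) prior. Favaro and James [3] treated both $K_{n,m}$ and $M_{n,m}(l)$ for the Poisson-Gamma (PG) class of Pitman and Yor [19] and James [9], and expressed the limit as a scale mixture suited to simulation. They gave two proofs. The first analyzes a likelihood ratio martingale and relies on the limit theorem of [4]. The second, like the earlier argument of Cerquetti [2], applies Bayes' theorem to Propositions 9 and 13 of Pitman [17]. Both then extract the mixture from a multiple integral, and both obtain the limit of $M_{n,m}(l)$ from Corollary 21 of Gnedin et al. [7]. More recently, James [10, Section 3.5] deduced the limit of $K_{n,m}$, for all Gibbs-type priors with $\alpha\in(0,1)$, from the posterior law of $\tilde Q$ and Proposition 13 of [17].

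Each of these arguments imports a limit theorem for the number of species. Such theorems are proved in turn through the occupancy theory of Karlin [12], or through martingales and moments as in Pitman [18, Theorem 3.8] and Bercu and Favaro [1].

In this note we prove the full theorem of [3] directly from the definition of the prior. We give each species a Poisson clock whose rate is an unnormalized jump of a stable subordinator. The number of species seen at least $l$ times by time $u$ is then exactly a homogeneous Poisson process in the variable $u^\alpha$. Letting $u\to+\infty$, the ordinary strong law gives all the almost sure limits at once. Keeping $u$ fixed and computing one probability in two ways gives the Laplace transform of the limit. No martingale, regular variation argument or error estimate is needed.

The ingredients have a long history. Normalized stable jumps go back to Kingman [13], and Poisson clocks are a standard device in occupancy problems [7, 12]. The closest constructions are those of Pitman [16], who samples a stable subordinator with a Poisson process, and of Zhou et al. [20], who relate independent Poisson frequency counts to partition laws. The change of measure that we use comes from Pitman [17], and the latent variable is a shifted version of the one in James et al. [11]. Our contribution is the observation that the same Poisson counts deliver every part of the theorem, including the results that earlier proofs quote.

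Section 2 states the theorem and isolates the one property of the PG class that the proof needs. Section 3 specializes it to the PD and normalized GG priors. The proof is in the Appendix.

## 2. Limiting posterior distributions for the PG class

Fix $\alpha\in(0,1)$. Let $f_\alpha$ be the density on $(0,+\infty)$ with Laplace transform $\mathrm e^{-u^\alpha}$, and let $h\ge0$ satisfy $\int_0^{+\infty}h(t)f_\alpha(t)\mathrm dt=1$. Write $\Pi_n$ for the partition of $\{1,\dots,n\}$ generated by the ties in $\mathbf X_n$, write $K_n$ for its number of blocks, and write $M_n(l)$ for its number of blocks of size $l$. We use the notation $(a)_j=a(a+1)\cdots(a+j-1)$, with $(a)_0=1$.

The prior is of Gibbs type with parameter $(\alpha,h)$ if, for every $n$ and every partition $\pi$ of $\{1,\dots,n\}$ with block sizes $n_1,\dots,n_k$,

$$
\mathbb P[\Pi_n=\pi]=W(\pi)\int_0^{+\infty}h(t)\,t^{-n}g_{n,k}(t)\,\mathrm dt, \tag{2}
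$$

where

$$
W(\pi)=\alpha^k\prod_{i=1}^k(1-\alpha)_{n_i-1},\qquad
g_{n,k}(t)=\int_0^t\frac{(t-y)^{n-\alpha k-1}}{\Gamma(n-\alpha k)}f_\alpha(y)\,\mathrm dy.
$$

This is the definition in Equation (2) of [3], after the substitution $y=zt$. Being a convolution, $g_{n,k}$ has Laplace transform

$$
\varphi_{n,k}(u)=u^{\alpha k-n}\mathrm e^{-u^\alpha},\qquad u>0.
$$

The PG prior with parameter $(\alpha,F)$, where $F$ is any probability distribution on $[0,+\infty)$, corresponds to

$$
h(t)=\int \mathrm e^{\zeta-\zeta^{1/\alpha}t}F(\mathrm d\zeta). \tag{3}
$$

Three random variables enter the limit. For $1\le k\le n$, let $U_F$ have density proportional to $w_F(u)\varphi_{n,k}(u)$ on $(0,+\infty)$, where

$$
w_F(u)=\frac1{\Gamma(n)}\int_{[0,u^\alpha)}\mathrm e^{\zeta}(u-\zeta^{1/\alpha})^{n-1}F(\mathrm d\zeta). \tag{4}
$$

This is the density in Equation (4) of [3], with its two cases written as one integral. Let $G$ be a Gamma random variable with shape $n/\alpha-k$ and scale $1$. For $c>0$, let $T_c$ have the exponentially tilted density $\mathrm e^{c-c^{1/\alpha}t}f_\alpha(t)$. For $\zeta>0$ set

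$$
S_{\alpha,\zeta,n,k}=\frac{\zeta}{\zeta+G}\,T_{\zeta+G}^{-\alpha}. \tag{5}
$$

Random parameters are understood conditionally. Thus $S_{\alpha,U_F^\alpha,n,k}$ is obtained by drawing $U_F$ and $G$ independently, and then drawing $T_c$ with $c=U_F^\alpha+G$.

**Theorem 1** (Favaro and James [3]). *Let $\alpha\in(0,1)$, and let $\mathbf X_n$ be a sample from the PG prior with parameter $(\alpha,F)$, displaying $K_n=k$ species with frequencies $(n_1,\dots,n_k)$. Conditionally on $\mathbf X_n$, there is a random variable $S$ such that, almost surely as $m\to+\infty$,*

$$
\frac{K_{n,m}}{m^\alpha}\to S,\qquad
\frac{M_{n,m}(l)}{m^\alpha}\to c_{l,\alpha}S\quad\text{for all }l\ge1, \tag{6}
$$

*where $c_{l,\alpha}=\alpha(1-\alpha)_{l-1}/l!$. The conditional law of $S$ is that of $S_{\alpha,U_F^\alpha,n,k}$.*

The form (3) is used only to write

$$
t^{-n}h(t)=\int_0^{+\infty}\mathrm e^{-ut}w(u)\,\mathrm du,\qquad t>0, \tag{7}
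$$

for some measurable $w\ge0$. Indeed, the Gamma integral gives

$$
t^{-n}\mathrm e^{-\zeta^{1/\alpha}t}=\frac{1}{\Gamma(n)}\int_{\zeta^{1/\alpha}}^{+\infty}\mathrm e^{-ut}(u-\zeta^{1/\alpha})^{n-1}\mathrm du,
$$

and integrating against $\mathrm e^\zeta F(\mathrm d\zeta)$ gives (7) with $w=w_F$. The same proof therefore establishes the following statement.

**Proposition 1.** *Let the prior be of Gibbs type with parameter $(\alpha,h)$, where $\alpha\in(0,1)$, and suppose that (7) holds for the given $n$. Then the conclusions of Theorem 1 hold with $U_F$ replaced by a random variable $U$ whose density is proportional to $w(u)\varphi_{n,k}(u)$.*

## 3. Illustration

The normalized GG prior is the PG prior with $F$ concentrated at a point $b>0$. By (4), the latent variable satisfies

$$
\mathbb P[U_F\in\mathrm du]\propto u^{\alpha k-n}(u-b^{1/\alpha})^{n-1}\mathrm e^{-u^\alpha}\mathrm du,\qquad u>b^{1/\alpha}, \tag{8}
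$$

in agreement with Equation (9) of [3].

The two parameter PD prior has $h(t)\propto t^{-\theta}$, with $\theta>-\alpha$. For $\theta<0$ this function is increasing, so it is not of the form (3). However, (7) holds for every $\theta>-\alpha$, with $w(u)\propto u^{n+\theta-1}$. Proposition 1 thus applies with $U$ having density proportional to $u^{\theta+\alpha k-1}\mathrm e^{-u^\alpha}$, so that $U^\alpha$ is Gamma with shape $\theta/\alpha+k$.

It follows that $Z=U^\alpha+G$ is Gamma with shape $(\theta+n)/\alpha$, and that $B=U^\alpha/Z$ is Beta with parameter $(\theta/\alpha+k,\,n/\alpha-k)$ and independent of $Z$. Hence $T_Z$ is independent of $B$, and

$$
S\overset{\mathrm d}{=}B\,T_Z^{-\alpha},\qquad
\frac{\mathbb P[T_Z\in\mathrm dt]}{\mathrm dt}\propto f_\alpha(t)\int_0^{+\infty}z^{(\theta+n)/\alpha-1}\mathrm e^{-z^{1/\alpha}t}\mathrm dz\propto t^{-\theta-n}f_\alpha(t). \tag{9}
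$$

This recovers Proposition 2 of Favaro et al. [4] for all $\theta>-\alpha$.

## Appendix

Besides the strong law of large numbers, we use three standard facts. See Kingman [14] for the first two and Feller [6, Section XIII.1] for the third.

* *Marking.* Attach independent marks with common law $\nu$ to the points of a Poisson process with mean measure $\mu$. The numbers of marked points in disjoint measurable sets are then independent Poisson variables, with means given by $\mu\otimes\nu$.
* *Superposition.* Independent Poisson processes whose rates $j_1,j_2,\dots$ have a finite sum $t>0$ merge into a Poisson process of rate $t$. The indices of the processes supplying the successive points are i.i.d. with probabilities $j_i/t$, and are independent of the times of the points.
* *Uniqueness.* Two measures on $(0,+\infty)$ coincide if their Laplace transforms are finite and equal at every $u>0$.

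**Proof of Theorem 1 and Proposition 1.** In the model (1), the species labels in order of appearance are i.i.d. and independent of $(\Pi_N)_{N\ge1}$. So, for statements about these partitions, conditioning on $\mathbf X_n$ is the same as conditioning on $\Pi_n$. Moreover $K_{n,m}=K_{n+m}-k$ and $M_{n,m}(l)=M_{n+m}(l)$. Since (2) determines the law of $(\Pi_N)_{N\ge1}$, we may work with any construction of this sequence.

*Step 1: Poisson sampling.* Under a probability $\mathbb P_0$, let $\xi_1<\xi_2<\cdots$ be a Poisson process on $(0,+\infty)$ of rate $1/\Gamma(1-\alpha)$. Put

$$
J_i=\xi_i^{-1/\alpha},\qquad T=\sum_{i\ge1}J_i.
$$

Then $0<T<+\infty$ almost surely, because $\xi_i/i\to\Gamma(1-\alpha)$ and $1/\alpha>1$. Mark each $\xi_i$ with an independent unit rate Poisson process $\gamma_{i,1}<\gamma_{i,2}<\cdots$, and say that species $i$ is observed at the times $\gamma_{i,l}/J_i$, $l\ge1$.

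By superposition, given $J=(J_i)_{i\ge1}$, the observation times $\tau_1<\tau_2<\cdots$ form a Poisson process of rate $T$, and the observed species are i.i.d. and independent of these times. Let $\Pi_N$ be the partition generated by the first $N$ observations.

Let $A_l(u)$ be the number of species observed at least $l$ times by time $u$, that is, the number of indices $i$ with $\xi_i\le u^\alpha\gamma_{i,l}^{-\alpha}$. Since $\gamma_{i,l}$ is Gamma with shape $l$,

$$
\mathbb E_0[A_l(u)]=\frac{u^\alpha\,\mathbb E_0[\gamma_{1,l}^{-\alpha}]}{\Gamma(1-\alpha)}=a_lu^\alpha,
\qquad a_l=\frac{(1-\alpha)_{l-1}}{(l-1)!}. \tag{10}
$$

Note that $a_1=1$ and $a_l-a_{l+1}=c_{l,\alpha}$. Let $C_l(u)=A_l(u)-A_{l+1}(u)$ be the number of species observed exactly $l$ times by time $u$. By marking, we have:

(a) for fixed $l$, the process $v\mapsto A_l(v^{1/\alpha})$ is a Poisson process of rate $a_l$;

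(b) for fixed $u$, the counts $C_l(u)$, $l\ge1$, are independent Poisson variables with means $c_{l,\alpha}u^\alpha$, and these means sum to $\mathbb E_0[A_1(u)]=u^\alpha$.

*Step 2: the almost sure limits.* By the strong law, $A_l(u)/u^\alpha\to a_l$ for all $l$ as $u\to+\infty$, and $\tau_N/N\to1/T$ as $N\to+\infty$. Since $K_N=A_1(\tau_N)$ and $M_N(l)=C_l(\tau_N)$, it follows that, $\mathbb P_0$-almost surely,

$$
\frac{K_N}{N^\alpha}\to T^{-\alpha},\qquad
\frac{M_N(l)}{N^\alpha}\to c_{l,\alpha}T^{-\alpha}\quad\text{for all }l\ge1. \tag{11}
$$

*Step 3: one probability computed in two ways.* Let $\pi$ be a partition of $\{1,\dots,n\}$ with $k$ blocks, of which $r_l$ have size $l$. The event $\{C_l(u)=r_l\text{ for all }l\}$ says that exactly $n$ observations occur by time $u$, and that $\Pi_n$ is one of the $n!/\prod_l(l!)^{r_l}r_l!$ partitions with the same block sizes as $\pi$. Given $J$, these partitions are equally likely. Computing the probability of the event first by conditioning on $J$, and then by (b), we get

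$$
\frac{n!}{\prod_l(l!)^{r_l}r_l!}\;\mathbb E_0\!\left[\frac{(uT)^n\mathrm e^{-uT}}{n!}\mathbb 1_{\{\Pi_n=\pi\}}\right]
=\mathrm e^{-u^\alpha}\prod_l\frac{(c_{l,\alpha}u^\alpha)^{r_l}}{r_l!}.
$$

As $\prod_l(l!\,c_{l,\alpha})^{r_l}=W(\pi)$, this reads

$$
\mathbb E_0\big[T^n\mathrm e^{-uT}\mathbb 1_{\{\Pi_n=\pi\}}\big]=W(\pi)\,\varphi_{n,k}(u),\qquad u>0. \tag{12}
$$

By uniqueness, $\mathbb P_0[T\in\mathrm dt,\,\Pi_n=\pi]=W(\pi)t^{-n}g_{n,k}(t)\mathrm dt$. Hence the measure

$$
\mathrm d\mathbb P=h(T)\,\mathrm d\mathbb P_0
$$

satisfies (2) for every $n$ and $\pi$. In particular it is a probability, and under it $(\Pi_N)_{N\ge1}$ has the law prescribed by the prior. The limits (11) remain almost sure under $\mathbb P[\,\cdot\,|\,\Pi_n=\pi]$, which is absolutely continuous with respect to $\mathbb P_0$. Taking $N=n+m$ proves (6), with $S=T^{-\alpha}$.

*Step 4: the law of the limit.* Write $\varphi=\varphi_{n,k}$ and let $\lambda\ge0$. By (7), Tonelli's theorem and (12),

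$$
\begin{aligned}
\mathbb E\big[\mathrm e^{-\lambda T}\mathbb 1_{\{\Pi_n=\pi\}}\big]
&=\int_0^{+\infty}w(u)\,\mathbb E_0\big[T^n\mathrm e^{-(u+\lambda)T}\mathbb 1_{\{\Pi_n=\pi\}}\big]\mathrm du\\
&=W(\pi)\int_0^{+\infty}w(u)\varphi(u+\lambda)\,\mathrm du.
\end{aligned}
$$

The case $\lambda=0$ shows that $\int w\varphi$ is finite. It is positive because $h$ does not vanish identically, so $U$ is well defined. Dividing by the case $\lambda=0$ gives

$$
\mathbb E\big[\mathrm e^{-\lambda T}\,\big|\,\Pi_n=\pi\big]=\mathbb E\left[\frac{\varphi(U+\lambda)}{\varphi(U)}\right]. \tag{13}
$$

Now fix $u>0$. By (5), $S_{\alpha,u^\alpha,n,k}^{-1/\alpha}=c^{1/\alpha}T_c/u$ with $c=u^\alpha+G$. For fixed $c$, the definition of $T_c$ gives $\mathbb E[\mathrm e^{-sT_c}]=\exp\{c-(c^{1/\alpha}+s)^\alpha\}$. At $s=\lambda c^{1/\alpha}/u$ this equals $\mathrm e^{-cx}$, where $x=(1+\lambda/u)^\alpha-1$. Averaging over $G$,

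$$
\begin{aligned}
\mathbb E\Big[\exp\big\{-\lambda S_{\alpha,u^\alpha,n,k}^{-1/\alpha}\big\}\Big]
&=\mathrm e^{-u^\alpha x}(1+x)^{k-n/\alpha}\\
&=\mathrm e^{u^\alpha-(u+\lambda)^\alpha}\Big(1+\frac\lambda u\Big)^{\alpha k-n}
=\frac{\varphi(u+\lambda)}{\varphi(u)}.
\end{aligned} \tag{14}
$$

By (13), (14) and uniqueness, the conditional law of $T$ given $\Pi_n=\pi$ is the law of $S_{\alpha,U^\alpha,n,k}^{-1/\alpha}$. Therefore $S=T^{-\alpha}$ has the conditional law claimed in Proposition 1. The choice $w=w_F$ gives Theorem 1. $\square$
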